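# The optimally truncated Edgeworth series crosses the condensation transition in sums of stretched-exponential random variables if and only if $\alpha>2/3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the density of the sum of $N\gg1$ i.i.d. random variables that have a bounded density, variance $\sigma^2$, a right tail $e^{-x^\alpha[1+o(1)]}$ with $0<\alpha<1$, and a left tail that is no heavier. At deviations of order $N^{1/(2-\alpha)}$, the sum undergoes a first-order transition to a condensed phase with one big jump. We ask whether the Edgeworth series, a divergent expansion around the Gaussian, can describe that phase. We find the exact exponential rate of its maximal error on any interval of this regime, for truncation orders up to the scale $N^{\alpha/(2-\alpha)}$, and show that longer truncations blow up. The optimal order is $n\simeq\alpha(\alpha\sigma^2N)^{\alpha/(2-\alpha)}$. For $\alpha>2/3$, the resulting relative error stays exponentially small through the transition, up to the point where the big jump carries half of the deviation. For $\alpha\le2/3$, it is exponentially small up to the transition. No truncation is accurate on any interval beyond these limits. For every $\alpha$, we also identify a block of high-order terms whose sum is the condensed contribution, as long as the (possibly metastable) condensate carries less than half of the deviation.

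## I. Introduction

Let $P_N(A)$ be the density of $A=x_1+\dots+x_N$, where the $x_i$ are independent and identically distributed (i.i.d.) with a stretched-exponential tail of exponent $0<\alpha<1$. A deviation $\Delta A=A-\langle A\rangle$ of order $N^{1/(2-\alpha)}$ is either shared among all the summands or carried in large part by one of them. The switch between these homogeneous and condensed phases is a first-order transition.

The mathematical theory of this transition goes back to Nagaev [1], see also [2–5]. Ercolani, Jansen and Ueltschi [6] proved local asymptotics, with relative error $o(1)$, for lattice laws with analytic tails. Their formula has two terms: a truncated Cramér series, and a separate big-jump term that uses the tail explicitly.

Recent work has sought better accuracy. Smith [7] calculated subleading corrections in both phases, treating the Cramér series as an asymptotic series and matching it with the Edgeworth expansion. He left open where the series should be truncated. Bassanoni and Hamdi [8] expanded around the big jump and truncated that expansion numerically at its least term. Burov [9] introduced a hierarchy in which a few summands retain their exact law. In all of these approaches, the condensed phase is supplied by an additional ingredient, while the cumulant expansion describes the Gaussian side. Rigorous bounds that use a growing number of cumulants [10] are likewise confined to the Gaussian side, and their errors are powers of $N$.

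Here we ask whether the additional ingredient is necessary: *if the expansion around the Gaussian is truncated in the best possible way, does it stop working at the transition?* We pose the question for the Edgeworth series [11], which includes the pre-exponential corrections. The Cramér series alone returns the Gaussian value at $\Delta A=0$ however it is truncated, so in general it cannot be exponentially accurate.

One might expect a perturbation series to continue the homogeneous phase into its metastable range and to miss the other phase. The usual rule of stopping at the first smallest term (see, e.g., [12]) points to an order at which exactly this happens. We show, however, that it can be better to keep summing, and that the later terms then add up to the condensed contribution. We assume only logarithmic asymptotics of the tail, with no smoothness.

Section II recalls the leading-order theory and states the results. In Section III we condition on the big jumps, and in Section IV we calculate the truncation error. Section V optimizes the order and identifies the two phases within the series. Section VI contains a summary. Three technical steps are given in the appendices.

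## II. Large-$N$ behavior of the series: General overview

### A. Setting and leading-order theory

Throughout, the $x_i$ have a bounded density $p(x)$, mean $\mu$ and variance $\sigma^2$, and for some $0<\alpha<1$,

$$
\lim_{u\to\infty}\frac{\ln \mathrm{Prob}(x>u)}{u^\alpha}=\lim_{u\to\infty}\frac{\ln \mathrm{Prob}(|x|>u)}{u^\alpha}=-1. \tag{1}
$$

This includes the one-sided and two-sided examples of Ref. [7]. With $\gamma=1/(2-\alpha)$ and $\beta=\alpha\gamma$, define

$$
\ell=(N\sigma^2)^\gamma,\qquad v=\ell^\alpha=(N\sigma^2)^\beta,\qquad h=v/\ell,\qquad Q(y)=\ell P_N(N\mu+\ell y). \tag{2}
$$

Thus $Q$ is the density of $y=\Delta A/\ell$, and $N\sigma^2h^2=v$. Unlike in Ref. [7], $\sigma$ is absorbed into the scales. For $y\ge0$, the known leading-order behavior is

$$
Q(y)=e^{-v[f(y)+o(1)]},\qquad f(y)=\min_{z\ge0}F(y,z),\qquad F(y,z)=|z|^\alpha+\tfrac12(y-z)^2. \tag{3}
$$

For $z>0$ we have $\partial_zF=\psi(z)-y$, where $\psi(z)=z+\alpha z^{\alpha-1}$. The function $\psi$ has its minimum $y_l$ at $z_l=[\alpha(1-\alpha)]^\gamma$. For $y>y_l$, $F$ therefore has a local maximum $z_b<z_l$ (the barrier) and a local minimum $z_*>z_l$ (the condensate). The branches $f_1=y^2/2$ and $f_2=F(y,z_*)$ cross at the critical point

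$$
y_c=\psi(z_c),\qquad z_c=[2(1-\alpha)]^\gamma. \tag{4}
$$

One has $f=f_1$ below $y_c$ and $f=f_2$ above it. We set $f_2=\infty$ for $y\le y_l$.

### B. The Edgeworth series and its error

Let $j!\lambda_j$ be the $j$th cumulant of $p$. Let $\phi(y)=\sqrt{v/2\pi}\,e^{-vy^2/2}$ and $\phi_d=(-v)^{-d}\phi^{(d)}$. The Edgeworth expansion, kept through order $N^{-n/2}$, is

$$
E_n(y)=\sum_{j=0}^n\sum_{r=0}^j b_{j,r}\,\phi_{j+2r}(y),\qquad
b_{j,r}=\frac{N^rh^{j+2r}}{r!}\sum_{\substack{j_1+\dots+j_r=j\\ j_i\ge1}}\ \prod_{i=1}^r\lambda_{j_i+2}, \tag{5}
$$

with $b_{0,0}=1$. We allow $n$ to depend on $N$.

For $t>0$ and complex $y$, let $w$ be a root of $w(y-w)=t$ of smallest modulus. Put $\zeta=|w|\le\sqrt t$ and $Z=(t/\alpha)^{1/\alpha}$, and define

$$
T(y,t)=\tfrac12\mathrm{Re}\,(y-w)^2+Z^\alpha-t\ln(Z/\zeta). \tag{6}
$$

For $y\ge0$, $\zeta$ equals $(y-\sqrt{y^2-4t})/2$ if $t\le y^2/4$, and $\sqrt t$ otherwise. For such $y$ we set

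$$
W(y,t)=\min_{z\ge\zeta}F(y,z),\qquad \mathcal E(y,t)=\min\{T,W\},\qquad \mathcal E(y,0)=f(y). \tag{7}
$$

Below, $J\subset[0,\infty)$ always denotes a fixed compact interval of positive length.

**Theorem 1.** *Assume (1), and let $n/v\to t$ as $N\to\infty$. If $0\le t<\infty$, then for every $J$,*

$$
\lim_{N\to\infty}\ \sup_{y\in J}\Big[\frac1v\ln|Q(y)-E_n(y)|+\mathcal E(y,t)\Big]=0. \tag{8}
$$

*If $t=\infty$, then $v^{-1}\ln\sup_J|E_n|\to\infty$ for every $J$.*

The intuition is that a big jump $z$ shifts the Gaussian to $\phi(y-z)$, and the series expands this function in powers of $z$. The expansion to degree $tv$ captures the jumps with $|z|<\zeta$. The exponent $W$ is the cost of the omitted jumps. The exponent $T$ is that of the last retained term, whose average is dominated by $|z|\simeq Z$.

### C. Optimal truncation and the two phases

Define

$$
z_0=\alpha^\gamma,\qquad t_0=z_0^2=\alpha z_0^\alpha,\qquad y_0=\psi(z_0)=2z_0,\qquad y_{\max}=\max\{y_c,y_0\}. \tag{9}
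$$

**Theorem 2.** *Assume (1).*

*(a) For $y\ge0$, $\max_{t\ge0}\mathcal E(y,t)=\mathcal E(y,t_0)=g(y)$, where*

$$
g(y)=\begin{cases}(1-\alpha/2)\,\alpha^\beta+y^2/4, & 0\le y\le y_0,\\ f_2(y), & y\ge y_0.\end{cases} \tag{10}
$$

*For $y<y_0$, the maximizer $t_0$ is unique.*

*(b) If $n/v\to t_0$ and $0<Y<y_{\max}$, then $\sup_{[0,Y]}|E_n/Q-1|=O(e^{-\eta v})$ for some $\eta>0$.*

*(c) For every sequence $n=n(N)$ and every $J\subset(y_{\max},\infty)$, one has $\liminf_{N\to\infty}\sup_J|E_n/Q-1|\ge1$.*

Both $z_0$ and $z_c$ exceed $z_l$, so $y_0>y_c$ is equivalent to $z_0>z_c$. Hence **the series crosses the transition exactly when $\alpha>2/3$**. At $y=y_0$ the condensate carries half of the deviation, $z_*=y/2$. For $\alpha=3/4$ one has $y_c\simeq1.436$ and $y_0\simeq1.589$, and $y_0/y_c\to2$ as $\alpha\to1$.

The next result locates each phase within the series. For $y>y_l$, write $Q=Q^{(\rm hom)}+Q^{(\rm con)}$, where the two terms are the exact contributions of realizations with $\max_i(x_i-\mu)\le z_b\ell$ and $\max_i(x_i-\mu)>z_b\ell$, respectively.

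**Theorem 3.** *Assume (1) and fix $y>y_l$. Let $n_b/v\to\alpha z_b^\alpha$ and $n_0/v\to t_0$. Then, for some $\eta>0$,*

$$
E_{n_b}(y)=Q^{(\rm hom)}(y)\,[1+O(e^{-\eta v})].
$$

*If in addition $y<y_0$, then*

$$
E_{n_0}(y)-E_{n_b}(y)=Q^{(\rm con)}(y)\,[1+O(e^{-\eta v})].
$$

The range $y_l<y<y_0$ is nonempty for every $0<\alpha<1$. Thus the series contains the condensate even when $\alpha\le2/3$, although in that case the condensate is metastable throughout this range.

## III. Conditioning on the big jumps

From now on $\mu=0$, which does not affect (1). We call a quantity *negligible* if it is $O(e^{-Kv})$ for every $K$. Powers of $N$ are $e^{o(v)}$. We write $L=\ln N$ and $\theta=1/\alpha-1$, so that $h=v^{-\theta}$. Constants $C$ may change from line to line.

### A. Statistics of the big summands

As in the classical truncation method [1], call $x_i$ *big* if $|x_i|>\sqrt\ell$. Let $m$ be the number of big summands, and let

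$$
z=\sum_{\rm big}x_i/\ell,\qquad S=\sum_{\rm big}|x_i/\ell|^\alpha\ge|z|^\alpha .
$$

By (1), for fixed $0<\epsilon<1$,

$$
\langle e^{(1-\epsilon)vS}\rangle\le\big[1+\langle e^{(1-\epsilon)|x|^\alpha};\,|x|>\sqrt\ell\,\rangle\big]^N\to1, \tag{11}
$$

where the semicolon restricts the average to an event. Also, for fixed $0<u<u'$,

$$
\mathrm{Prob}(m=0)\to1,\qquad \mathrm{Prob}(m=1,\ u<z\le u')=e^{-v[u^\alpha+o(1)]}. \tag{12}
$$

Since $N\,\mathrm{Prob}(|x|>\sqrt\ell)\le e^{-\sqrt v/2}$, the probability of $m>v-1$ is at most $e^{-(v-1)\sqrt v/2}$, which is negligible. Conditioning on $x_2,\dots,x_N$ and using that $p$ is bounded, we see that realizations with $m>v$ contribute negligibly to $Q$ as well.

### B. The conditional series

Let $M(k)$ be the moment generating function of a summand conditioned not to be big. For complex $|\kappa|\le L^5$ and $|x|\le\sqrt\ell$, we have $|h\kappa x|\le L^5\sqrt h\,|x|^\alpha\le|x|^\alpha/2$ at large $N$. Taylor's formula therefore gives

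$$
M(h\kappa)=1+\tfrac12\sigma^2h^2\kappa^2+O(h^3L^{15}).
$$

Put $\chi_m(\kappa)=(N-m)\ln M(h\kappa)-v\kappa^2/2$. Uniformly in $m\le v$, we have $\chi_m=o(v)$ on $|\kappa|\le L^5$, and hence $\chi_m',\chi_m''=o(v)$ on $|\kappa|\le L^5/2$. For arbitrary $m$, $|\chi_m|\le v$ on $|\kappa|\le1$.

Conditionally on the big summands,

$$
e^{-v\kappa^2/2}\langle e^{h\kappa A}\mid{\rm big}\rangle=e^{v\kappa z+\chi_m(\kappa)}\equiv\sum_{d\ge0}\hat c_d\,\kappa^d .
$$

The averages $c_d=\langle\hat c_d\rangle$ are the Gram–Charlier coefficients. They satisfy $c_d=\sum_{j+2r=d}b_{j,r}$, because both sides are the coefficient of $\kappa^d$ in the formal series $e^{-v\kappa^2/2}\langle e^{h\kappa A}\rangle$.

If $|\chi_m|\le X$ on $|\kappa|\le K$, Cauchy's estimate for the coefficients of $e^{\chi_m}$ gives

$$
|\hat c_d|\le e^X\sum_{i=0}^d\frac{(v|z|)^{d-i}K^{-i}}{(d-i)!}\le e^X\frac{(v|z|+d/K)^d}{d!}.
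$$

Taking $K=1$ and using (11), we get $\langle\hat c_d^{\,2}\rangle\le e^{O(v)}$ for $d=O(v)$. By the Cauchy–Schwarz inequality, the event $m>v$ contributes negligibly to such $c_d$. *From here on, averages over the big summands are restricted to $m\le v$.* Taking $K=L^5$, we obtain

$$
|\hat c_d|\le e^{o(v)}\frac{(v\bar z)^d}{d!}\quad\text{for } d\le n'\equiv\lfloor vL^2\rfloor,\qquad \bar z\equiv|z|+L^{-3}. \tag{13}
$$

The function $t\ln u-u^\alpha$ has its unique maximum at $u=Z$. Thus (11) implies

$$
\langle\bar z^{\,d}\rangle\le e^{v[t\ln Z-Z^\alpha+o(1)]}\qquad\text{if } d/v\to t\in(0,\infty). \tag{14}
$$

The conditional density of $A/\ell$ has the form $q_m(y-z)$. We approximate it by the entire function $\tilde q(y)=\sum_{d\le n'}\hat c_d\phi_d(y)$. The following two lemmas are proved in Appendices A and B.

**Lemma 1.** *Fix $B>0$. The following hold uniformly, for $m\le v$.*

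*(i) For real $|u|\le B$, $q_m(u)=e^{-v[u^2/2+o(1)]}$. For real $|u|\ge B$, $q_m(u)\le e^{-v[B^2/2+o(1)]}$.*

*(ii) For $|z|\le B$ and complex $|y|\le B$, $|\tilde q(y)|\le e^{-v[\mathrm{Re}(y-z)^2/2+o(1)]}$. If $y$ is also real, $\tilde q(y)-q_m(y-z)$ is negligible.*

**Lemma 2.** *Let $a(t)=t\ln(eZ/t)-Z^\alpha=\theta t\ln(t/e)-(t/\alpha)\ln\alpha$.*

*(i) If $d$ is even and $d/v\to t\in(0,\infty)$, then $c_d=e^{v[a(t)+o(1)]}$.*

*(ii) For every $D>\alpha^{-1/\alpha}$ there is a $C$ such that, for all $j$, $r$ and $N$,*

$$
|b_{j,r}|\le D^j\,(j!/v^j)^\theta\,(Cv)^r/r!^{1/\alpha}.
$$

Let $Q(y;\Omega)$ denote the contribution to $Q$ of an event $\Omega$ determined by the big summands. Uniformly for bounded $X$,

$$
S+\tfrac12(y-z)^2\ge X\ \text{ on }\Omega\quad\Longrightarrow\quad Q(y;\Omega)\le e^{-v[X+o(1)]}. \tag{15}
$$

Indeed, Lemma 1(i) with $B^2/2\ge X$ gives $q_m(y-z)\le e^{-(1-\epsilon)v(X-S)+o(v)}$ on $\Omega$, and (11) applies. Lower bounds follow from (12) and Lemma 1(i). Together they give, locally uniformly in $y\ge0$, both Eq. (3) and

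$$
Q(y;|z|>\zeta)=e^{-v[W(y,t)+o(1)]}. \tag{16}
$$

## IV. Derivation of the error exponent

In this section we prove Theorem 1 for $0<t<\infty$. The cases $t=0$ and $t=\infty$ are treated in Appendix C.

### A. Properties of $T(y,t)$ and of the Hermite functions

For $u=we^{i\omega}$, the relation $w(y-w)=t$ gives the identity

$$
\mathrm{Re}\,(y-u)^2-\mathrm{Re}\,(y-w)^2=2(1-\cos\omega)\,[t-\mathrm{Re}(wu)]\ge0. \tag{17}
$$

The sign follows from $|wu|=\zeta^2\le t$. Since $\phi(y-u)=\sum_d(vu)^d\phi_d(y)/d!$, Cauchy's estimate on $|u|=\zeta$ now yields, for all $d$ and all complex $y$,

$$
|\phi_d(y)|\le\sqrt v\;d!\,(v\zeta)^{-d}\,e^{-v\,\mathrm{Re}(y-w)^2/2}. \tag{18}
$$

For $u=\pm\zeta$, the inequality (17) is strict unless $u=w$. Moreover, $\zeta^\alpha\ge Z^\alpha-t\ln(Z/\zeta)$, with equality only at $\zeta=Z$. As $w=\pm Z$ forces $y=\pm\psi(Z)$, we conclude that for either sign

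$$
\zeta^\alpha+\tfrac12\mathrm{Re}\,(y\pm\zeta)^2\ge T(y,t),\qquad\text{strictly if } y\notin\{\psi(Z),-\psi(Z)\}. \tag{19}
$$

We can also write $T=\mathrm{Re}[(y-w)^2/2+t\ln w]+[Z^\alpha-t\ln Z]$. This shows that $T$ is continuous in $y$ and harmonic off the segment $[-2\sqrt t,2\sqrt t]$. The two brackets are stationary in $w$ and $Z$, respectively. Using also $f_2'=y-z_*$, we find for real $y$ (with $y>y_l$ in the second formula)

$$
\partial_tT=\ln(\zeta/Z),\qquad \partial_y(T-f_2)=z_*-\mathrm{Re}\,w. \tag{20}
$$

Finally, consider the polynomials $\Pi_n=E_n/\phi$ and $\Phi_n(y)=\sum_{j\le n}\sum_rb_{j,r}y^{j+2r}$. Both have degree at most $3n$, and for $d\le n$ the coefficient of $y^d$ in $\Phi_n$ is $c_d$. The generating function of the $\phi_d$ shows that $\Pi_n=e^{-\partial_y^2/2v}\Phi_n$.

Let $\|\sum_dk_dy^d\|_\rho=\sum_d|k_d|\rho^d$. On polynomials of degree at most $3n$, the operator $\partial_y$ has norm at most $3n/\rho$. Any such pair $\Pi=e^{-\partial_y^2/2v}\Phi$ therefore satisfies

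$$
e^{-5n^2/(v\rho^2)}\|\Phi\|_\rho\le\|\Pi\|_\rho\le e^{5n^2/(v\rho^2)}\|\Phi\|_\rho. \tag{21}
$$

### B. Upper bound: Truncating the series truncates the jumps

For complex $y$, define

$$
\tilde Q(y;\rho)=\langle\tilde q(y);\,|z|\le\rho\rangle,\qquad R(y)=E_n(y)-\tilde Q\big(y;\zeta(y,t)\big).
$$

We claim that, locally uniformly in the complex plane,

$$
|R(y)|\le e^{-v[T(y,t)+o(1)]}. \tag{22}
$$

First replace $E_n$ by $\sum_{d\le n}c_d\phi_d$. Up to a negligible error, $R$ then becomes

$$
\Big\langle\sum_{d\le n}\hat c_d\phi_d\,;\,|z|>\zeta\Big\rangle-\Big\langle\sum_{n<d\le n'}\hat c_d\phi_d\,;\,|z|\le\zeta\Big\rangle .
$$

By (13) and (18),

$$
|\hat c_d\phi_d(y)|\le e^{-v[\mathrm{Re}(y-w)^2/2+o(1)]}\,(\bar z/\zeta)^d.
$$

In the first sum, $(\bar z/\zeta)^d\le(\bar z/\zeta)^n$. In the second sum the same holds up to a factor $(1+L^{-3}/\zeta)^{n'}=e^{o(v)}$. Averaging with (14) gives the bound (22).

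It remains to bound the terms of $E_n$ with $j\le n<j+2r$, for which we use Lemma 2(ii) and (18).

- If $r>v/\sqrt L$, then $(Cv)^r/r!^{1/\alpha}\le v^{-\theta r/2}$ is negligible, and all the other factors are $e^{O(v)}$.
- If $r\le v/\sqrt L$, then $j/v$ and $(j+2r)/v$ both tend to $t$, and $(Cv)^r/r!^{1/\alpha}\le e^{(Cv)^\alpha/\alpha}=e^{o(v)}$. Letting $D\downarrow\alpha^{-1/\alpha}$, we get $|b_{j,r}|\le e^{v[a(t)+o(1)]}$. Multiplying by (18) gives $e^{-v[T+o(1)]}$.

There are $O(v^2)$ terms, so (22) follows. For real $y$, Lemma 1(ii) gives, up to a negligible error,

$$
E_n(y)=Q(y;|z|\le\zeta)+R(y). \tag{23}
$$

### C. Lower bound: The remainder does not cancel

Fix any subsequence of $N$. Call a sequence of functions *small* on a set if its modulus there is eventually at most $e^{-v(T+\eta)}$, for some $\eta>0$. We show that $R$ is not small on any interval $J$, by carrying smallness out to large complex $y$, where it contradicts Lemma 2(i).

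The tool, familiar from the theory of overconvergent power series, is the two-constants theorem [13]. It states that a subharmonic function which is at most $\epsilon\ge0$ in a bounded domain, and at most $-\eta$ on part of its boundary, is at most $\epsilon-\eta H$, where $H$ is the harmonic measure of that part.

Suppose that $R$ is small on $J$.

*Step 1: $R$ is locally close to an analytic function.* Fix $y_1\ne\pm\psi(Z)$. The function $R_1(y)=E_n(y)-\tilde Q(y;\zeta(y_1,t))$ is entire. The difference $R-R_1$ involves only realizations with $|z|$ between $\zeta(y,t)$ and $\zeta(y_1,t)$. By Lemma 1(ii), (11) and the strict inequality (19), $R-R_1$ is small on some disk centered at $y_1$.

*Step 2: Smallness spreads through the upper half-plane.* On the part of that disk with $\mathrm{Im}\,y>0$, the function $v^{-1}\ln|R_1|+T$ is subharmonic, and it is at most $o(1)$ by (22). If $R$ is small on a real segment of the boundary of this region, or on a subdisk, the two-constants theorem shows that it is small on every compact subset of the region.

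Now consider the set of points of the upper half-plane near which $R$ is small. It is open by definition. By what we just showed, it is relatively closed, and it is nonempty (take $y_1$ inside $J$). Hence it is the whole half-plane.

*Step 3: Large circles.* As $|y|\to\infty$, $w=t/y+O(|y|^{-3})$, so

$$
T=\tfrac12\mathrm{Re}\,y^2-t\ln|y|-a(t)+O(|y|^{-2}). \tag{24}
$$

Since $|y|\zeta=|t+w^2|\le2t$, Lemma 1(ii) gives $|\tilde Q(y;\zeta)|\le e^{-v[\mathrm{Re}\,y^2/2-2t+o(1)]}$. There is therefore a $Y_0>2\sqrt t$ such that $\tilde Q(y;\zeta)$ is small on compact subsets of $|y|\ge Y_0$.

In that region $U=v^{-1}\ln|E_n|+T$ is subharmonic and locally at most $o(1)$. By Step 2, $E_n$ is small on a disk around $3iY_0$. The two-constants theorem then gives $U\le-\eta$ on $|y|=2Y_0$, for some $\eta>0$. Applying it again in the annulus with radii $2Y_0$ and $Y^2/(2Y_0)$, we get $U\le-\eta/2+o(1)$ on $|y|=Y$ for every fixed $Y>2Y_0$, with the same $\eta$.

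*Step 4: Contradiction.* By (24) and Cauchy's estimate,

$$
v^{-1}\ln\|\Pi_n\|_Y\le t\ln Y+a(t)-\eta/2+O(Y^{-2})+o(1).
$$

By (21), the same bound holds for $\Phi_n$. Let $d$ be the even member of $\{n-1,n\}$. Since $|c_d|Y^d\le\|\Phi_n\|_Y$,

$$
v^{-1}\ln|c_d|\le a(t)-\eta/2+O(Y^{-2})+o(1).
$$

For large $Y$ this contradicts Lemma 2(i).

### D. Combining the two sources of error

By (23), $Q-E_n=Q(y;|z|>\zeta)-R$ up to a negligible error. The upper bound in (8) thus follows from (16) and (22).

The minimum defining $W$ is attained either at $z=\zeta$, or at $z=z_*>\zeta$. In the first case $W\ge T$ by (19), strictly unless $y=\psi(Z)$. In the second case $W=f_2$. In particular,

$$
\mathcal E\ge\min\{T,f_2\}. \tag{25}
$$

If $T=W$ held throughout $J$, then on a subinterval we would have $T=f_2$ and $z_*>\zeta\ge\mathrm{Re}\,w$, contradicting (20). So $J$ contains a subinterval on which $W<T$, or one on which $T<W$. In the former case the term (16) dominates. In the latter case the term (16) is small, whereas $R$ is not small along any subsequence. Either way, the lower bound in (8) follows. ∎

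## V. Optimal truncation

Fix $y\ge0$, and recall that $\partial_tT=\ln(\zeta/Z)$. For $t>t_0$ we have $Z>\sqrt t\ge\zeta$, so $T$ is strictly decreasing in $t$.

For $t<t_0$ we have $Z<\sqrt t$. The function $u+t/u$ decreases on $(0,\sqrt t\,]$. It equals $\psi(Z)>2\sqrt t$ at $u=Z$, and $\max\{y,2\sqrt t\}$ at $u=\zeta$. Therefore

$$
\operatorname{sign}\partial_tT(y,t)=\operatorname{sign}\partial_zF(y,Z),\qquad 0<t<t_0. \tag{26}
$$

Where both sides vanish, $w=Z$ and $T=F(y,Z)$. Also $T\to f_1$ as $t\to0$. Thus, up to $t_0$, the exponent $T$ has the same maxima and minima as the landscape $F$.

### A. The range $y<y_0$

At $t=t_0$ we have $\zeta=Z=z_0$ and $\mathrm{Re}(y-w)^2=y^2/2-t_0$, so $T=g(y)$. Since $F$ increases for $z\ge z_0$, we have $W=F(y,z_0)\ge T$. Hence $\mathcal E(y,t_0)=g(y)$.

If $y\le y_l$, then by (26) $T$ increases strictly from $f_1$ to $g$, and then decreases. So $f<g$, and $t_0$ is the unique maximizer of $\mathcal E$.

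If $y_l<y<y_0$, then $t_b\equiv\alpha z_b^\alpha<t_*\equiv\alpha z_*^\alpha<t_0$. Now $T$ rises from $f_1$ to $F(y,z_b)$ at $t_b$, falls to $f_2$ at $t_*$, rises again to $g$ at $t_0$, and then falls. In particular $f\le f_2<g$. For $t\le t_*$ we have $\zeta\le z_*$, so $\mathcal E\le W\le f_2<g$. For $t>t_*$ with $t\ne t_0$, we have $\mathcal E\le T<g$. This proves Theorem 2(a) for $y<y_0$.

### B. The range $y\ge y_0$

Here $z_*\ge z_0$ and $z_*\ge y/2$, so $\zeta(y,z_*^2)=z_*$. If $\zeta\ge z_*$, then $t\ge z_*^2\ge t_0$. Monotonicity of $T$ and (19) then give

$$
\zeta\ge z_*\quad\Longrightarrow\quad T(y,t)\le T(y,z_*^2)\le f_2(y). \tag{27}
$$

If $\zeta\le z_*$, then $W\le f_2$. Thus $\mathcal E\le f_2$ for every $t$, including $t=0$.

Since $\mathrm{Re}\,w\le y/2$, Eq. (20) shows that $T-f_2$ is strictly increasing in $y>y_0$, for every $t>0$. At $(y_0,t_0)$ it vanishes. Together with (25), this gives $\mathcal E(y,t_0)=f_2(y)$ and completes Theorem 2(a).

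The continuous function $g-f$ is positive for $y<y_0$, and also for $y_0\le y<y_c$. Theorem 2(b) now follows from (3) and (8).

To prove Theorem 2(c), we may pass to a subsequence along which $n/v\to t\in[0,\infty]$. On $J$ we have $f=f_2<f_1$. There are three cases.

- If $t=0$, then $|E_n|\le e^{-v[f_1+o(1)]}$ by Appendix C, so $E_n/Q\to0$.
- If $t=\infty$, or if $T<f_2$ somewhere in $J$, then $\sup_J|E_n/Q-1|\to\infty$ by Theorem 1.
- Otherwise, strict monotonicity gives a point $y\in J$ with $T>f_2$, and there $\zeta<z_*$ by (27). Since $z_*$ is the unique global minimizer of $F$, (15) and (22) show that both terms in (23) are exponentially smaller than $Q$. So $E_n(y)/Q(y)\to0$. ∎

### C. The homogeneous and condensed parts of the series

We now prove Theorem 3. Fix $y>y_l$ and write $F_b=F(y,z_b)$, so that $F_b>\max\{f_1,f_2\}$. At $t=\alpha z_b^\alpha<t_0$ we have $\zeta=z_b$ and $T=F_b$. By (22) and (23), $E_{n_b}$ differs from $Q(y;|z|\le z_b)$ by at most $e^{-v[F_b+o(1)]}$.

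Suppose that exactly one of the events $|z|\le z_b$ and $\max_ix_i\le z_b\ell$ occurs. We claim that then $S+(y-z)^2/2\ge F_b$.

- If $z\le z_b$, then either $z<-z_b$ or some summand exceeds $z_b\ell$. In both cases $S\ge z_b^\alpha$, while $y-z\ge y-z_b>0$.
- If $z>z_b$, then all the summands are at most $z_b\ell$, so $S\ge z_b^{\alpha-1}z$. The convex function $z_b^{\alpha-1}z+(y-z)^2/2$ equals $F_b$ at $z=z_b$, where its slope is $(1-\alpha)z_b^{\alpha-1}>0$.

Hence, by (15), $|E_{n_b}-Q^{(\rm hom)}|\le e^{-v[F_b+o(1)]}$. On the other hand, (12) and Lemma 1(i) give

$$
Q^{(\rm hom)}\ge e^{-v[f_1+o(1)]},\qquad Q^{(\rm con)}\ge e^{-v[f_2+o(1)]}.
$$

The first statement follows. For $y<y_0$ we also have $|E_{n_0}-Q|\le e^{-v[g+o(1)]}$ with $g>f_2$. Subtracting gives the second statement. ∎

## VI. Summary and discussion

Under assumption (1), and for a bounded density, we found the exponential rate of the Edgeworth error throughout the intermediate regime $\Delta A\sim N^{1/(2-\alpha)}$. A single order, $n\simeq\alpha(\alpha\sigma^2N)^\beta$, is optimal for all $y\ge0$. With this choice the relative error is exponentially small for $y<\max\{y_c,y_0\}$, and no choice is accurate on an interval beyond that point.

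The mechanism is expressed by Eq. (26): as the order grows, the series passes through the barrier and then through the minimum of the landscape $F$. It can do so only for condensates that carry less than half of the deviation. At the transition the condensed fraction is $z_c/y_c=2(1-\alpha)/(2-\alpha)$, which explains the threshold $2/3$. This threshold is the same for symmetric and asymmetric laws. Its origin therefore differs from that of the value $\alpha_c=2/3$ in Ref. [7], which marks where the quartic correction becomes relevant in the symmetric case.

Our results are asymptotic in $N$ and do not determine the prefactors of the error. The lower bounds concern intervals, since the error may vanish at isolated points. It would be interesting to find the crossover at $y=y_{\max}$, and to see whether cumulant expansions also reach the condensed phase for correlated variables.

## Appendix A: Proof of Lemma 1

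For bounded real $\xi$, let $p_\xi(x)\propto e^{h\xi x}p(x)$ be the tilted density on $|x|\le\sqrt\ell$. Then $\int p_\xi^2\le C\,M(2h\xi)\sup p\le C$. Also, $p_\xi\ge p/2$ on a fixed interval of positive probability. Thus $p_\xi$ contains a fixed absolutely continuous component, and its characteristic function at $k$ is bounded in modulus by $e^{-\min(k^2,1)/C}$.

We invert $M(h\kappa)^{N-m}$ along $\mathrm{Re}\,\kappa=\xi$. On $|\mathrm{Im}\,\kappa|>L$ we apply this bound to $N-m-2$ factors and Plancherel's theorem to the other two. The result is

$$
q_m(u)=\frac{v}{2\pi i}\int_{\xi-iL}^{\xi+iL}e^{v(\kappa^2/2-\kappa u)+\chi_m(\kappa)}d\kappa+O\big(e^{-v\xi u-vL^2/C}\big). \tag{A1}
$$

For $|u|\ge B$, the choice $\xi=B\operatorname{sign}u$ gives the stated bound. For $|u|\le B$, choose the real saddle point $\xi=u+o(1)$, which solves $\xi+\chi_m'(\xi)/v=u$. At $\kappa=\xi+i\omega$, the exponent differs from its value at $\xi$ by $-v\omega^2[1+o(1)]/2$, uniformly on the segment. Dominated convergence in the variable $\sqrt v\,\omega$ completes the proof of (i).

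For (ii), we use

$$
\phi_d(y)=\frac v{2\pi i}\int_{\mathrm{Re}\,\kappa=\xi}\kappa^de^{v(\kappa^2/2-\kappa y)}d\kappa,\qquad \xi=\mathrm{Re}\,u,\quad u=y-z.
$$

By (13), the polynomial $\sum_{d\le n'}\hat c_d\kappa^d$ is bounded by $e^{v\bar z|\kappa|+o(v)}$. So the range $|\mathrm{Im}\,\kappa|>L$ contributes negligibly to $\tilde q$. On the remaining segment, Cauchy's estimate at radius $4L$ shows that this polynomial differs from $e^{v\kappa z+\chi_m}$ by at most $e^{O(vL)}2^{-n'}$, which is negligible.

Hence $\tilde q(y)$ equals the integral term in (A1) up to a negligible error. On the segment, $\mathrm{Re}(\kappa^2/2-\kappa u)\le-\mathrm{Re}\,u^2/2$. Both claims follow. ∎

## Appendix B: Proof of Lemma 2

(i) Suppose first that $Z/2\le|z|\le2Z$. The equation $\kappa[vz+\chi_m'(\kappa)]=d$ has a real solution $\kappa_s=t/z+o(1)$. We compute $\hat c_d$ by Cauchy's formula on the circle $\kappa=\kappa_se^{i\omega}$, $|\omega|\le\pi$. The exponent $v\kappa z+\chi_m(\kappa)-id\omega$ differs from its value at $\omega=0$ by $v[t(e^{i\omega}-1-i\omega)+o(1)\omega^2]$. Thus, uniformly,

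$$
\hat c_d=[1+o(1)]\,(2\pi tv)^{-1/2}\kappa_s^{-d}e^{v\kappa_sz+\chi_m(\kappa_s)} .
$$

For even $d$ this is positive and equals $e^{v[t\ln(e|z|/t)+o(1)]}$. By (11) and (12), its average over this range of $z$ is $e^{v[a(t)+o(1)]}$. By (11) and (13), the other values of $z$ contribute exponentially less, because $Z$ is the unique maximizer of $t\ln u-u^\alpha$.

(ii) We use a convolution estimate that is standard for factorially divergent series [14]. First,

$$
\sum_{i=1}^s\binom{s+1}{i}^{-\theta}=O(s^{-\theta}).
$$

Indeed, each term is at most $s^{-\theta}$, and all but a bounded number of them are $O(s^{-1-\theta})$. Equivalently, $\sum_{i=1}^s[i!(s+1-i)!]^\theta\le Cs!^\theta$. Induction on $r$ then gives

$$
\sum_{\substack{j_1+\dots+j_r=j\\ j_i\ge1}}\prod_ij_i!^\theta\le C^r(j-r+1)!^\theta\le C^r(j!/r!)^\theta. \tag{B1}
$$

Since $\langle e^{(1-\epsilon)|x|^\alpha}\rangle<\infty$, we have $\langle|x|^j\rangle/j!\le CD^jj!^\theta$ for every $D>\alpha^{-1/\alpha}$. Expanding the logarithm of the formal moment series and applying (B1), we get

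$$
|\lambda_j|\le D^jj!^\theta\sum_rC^r/r!^\theta\le C'D^jj!^\theta.
$$

As $D$ is arbitrary, a bound of the same form holds for $|\lambda_{j+2}|$. Inserting it into (5), and using (B1), $Nh^2=v/\sigma^2$ and $h=v^{-\theta}$, proves (ii). ∎

## Appendix C: Very short and very long truncations

By Bernstein's lemma [13], a polynomial of degree $d$ is bounded on the unit circle by $C_J^d$ times its maximum on $J$. For degree at most $3n$, this gives

$$
\|\Pi\|_1\le C^n\max_J|\Pi|. \tag{C1}
$$

**The case $n/v\to0$.** Lemma 2(ii) gives $\|\Phi_n\|_Y\le e^{o(v)}$ for each fixed $Y$. By (21), $|E_n|\le e^{-v[f_1+o(1)]}$ locally uniformly. With (3), this proves the upper bound in (8). It also proves the lower bound if $J$ contains a point above $y_c$.

Otherwise, shrink $J$ so that $J\subset[0,y_c)$. Suppose that $|Q-E_n|\le e^{-\eta v}\phi$ on $J$ along a subsequence. Take a small $\tau>0$ and set $n_1=4\lfloor\tau v/4\rfloor$. The constants below do not depend on $\tau$.

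On $J$, at $t=\tau$, we have $\zeta\ge\tau/C$ and $\mathrm{Re}(y-w)^2\ge y^2-3\tau$. Therefore $T(y,\tau)\ge f_1-\tau\ln(C\tau^\theta)$. For small $\tau$, the positive number $-\tau\ln(C\tau^\theta)$ is less than both $\eta$ and $\inf_J(f_2-f_1)$. Applying (8) and (25) at order $n_1$, we obtain $\max_J|\Pi_{n_1}-\Pi_n|\le(C\tau^\theta)^{n_1}$. By (C1) and (21),

$$
\|\Phi_{n_1}-\Phi_n\|_1\le(C\tau^\theta)^{n_1}.
$$

However, $n_1/2>3n$ at large $N$, so this polynomial has $c_{n_1/2}$ as a coefficient. By Lemma 2(i), $c_{n_1/2}\ge(\tau^\theta/C)^{n_1/2}$. For small $\tau$ the two bounds are incompatible.

**The case $s=n/v\to\infty$.** Put $\rho_2=s^{1/(2\alpha)}$ and $\rho_1=\sqrt s=\rho_2^\alpha$. Lemma 2(ii), with $1/r!\le e^nn^{-r}$, gives $|b_{j,r}|\le C^ns^{\theta j-r/\alpha}$ for $r\le j\le n$. Hence

$$
\|\Phi_n\|_{\rho_2}\le(Cs^\theta\rho_2)^n.
$$

Let $d$ be the even member of $\{n-1,n\}$. The coefficient of $\kappa^d$ in $e^{v\kappa^2/2}\Phi_n(\kappa)$ is $h^d\langle A^d\rangle/d!$, and it is at most $\rho_1^{-d}e^{n/2}\|\Phi_n\|_{\rho_1}$. By Jensen's inequality and (1),

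$$
\langle A^d\rangle\ge\langle x^d\rangle\ge d^{d/\alpha}\,\mathrm{Prob}(x>d^{1/\alpha})\ge d^{d/\alpha}e^{-2d}.
$$

It follows that

$$
\|\Phi_n\|_{\rho_1}\ge(s^\theta\rho_1/C)^n.
$$

Since $n^2/(v\rho_i^2)\le n$, Eq. (21) transfers both bounds to $\Pi_n$. Hölder's inequality, $\|\Pi_n\|_{\rho_1}\le\|\Pi_n\|_1^{1-\alpha}\|\Pi_n\|_{\rho_2}^\alpha$, then gives $\|\Pi_n\|_1\ge(s^\theta/C)^n$. By (C1),

$$
v^{-1}\ln\max_J|E_n|\ge s\ln(s^\theta/C)-C\to\infty .
$$

This completes the proof of Theorem 1. ∎

## References

[1] A. V. Nagaev, Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I and II, Theory Probab. Appl. **14**, 51 and 193 (1969).

[2] L. V. Rozovskii, Probabilities of large deviations on the whole axis, Theory Probab. Appl. **38**, 53 (1993).

[3] I. Armendáriz, S. Grosskinsky and M. Loulakis, Zero range condensation at criticality, arXiv:0912.1793.

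[4] F. Brosset, T. Klein, A. Lagnoux and P. Petit, Probabilistic proofs of large deviation results for sums of semiexponential random variables and explicit rate function at the transition, arXiv:2007.08164.

[5] S. Jansen, Large deviations for the maximum and reversed order statistics of Weibull-like variables, arXiv:2405.17319.

[6] N. M. Ercolani, S. Jansen and D. Ueltschi, Singularity analysis for heavy-tailed random variables, arXiv:1509.05199.

[7] N. R. Smith, Subleading-order theory for condensation transitions in large deviations of sums of independent and identically distributed random variables, arXiv:2503.19581.

[8] A. Bassanoni and O. Hamdi, Beyond the big jump: A perturbative approach to stretched-exponential processes, arXiv:2603.01829.

[9] S. Burov, A Gaussian-remainder hierarchy for sums of random variables with big-jump statistics, arXiv:2607.12357.

[10] H. Döring, S. Jansen and K. Schubert, The method of cumulants for the normal approximation, Probab. Surveys **19**, 185 (2022), which presents the results of Rudzkis, Saulis and Statulevičius.

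[11] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975).

[12] M. V. Berry and C. J. Howls, Hyperasymptotics, Proc. R. Soc. Lond. A **430**, 653 (1990).

[13] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

[14] E. A. Bender, An asymptotic expansion for the coefficients of some formal power series, J. London Math. Soc. (2) **9**, 451 (1975).
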